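# A Reverse Cramér–Rao Inequality for Separation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the answers of a separation oracle reveal about the covariance matrix $\Sigma$ of a convex body $K\subset\mathbb R^d$. Ellipsoid algorithms for online optimization avoid isotropic position by building their coordinates from these answers. However, $d$ arbitrary cuts control only the trace of $\Sigma$, and they can underestimate the variance in one direction by a factor of order $d$.

We prove that this loss disappears for cuts at random points. If $J$ is the second-moment matrix of the gradient of the gauge of $K$ about its centroid, then
$$J\preceq \tfrac1{d+2}\,\Sigma^{-1},$$
with equality for simplices. This is a sharp reverse of the Cramér–Rao inequality of Lutwak, Yang and Zhang, and it requires no symmetry or smoothness. It implies that every hyperplane projection of a body with identity covariance has at most $\sqrt d/2$ times the volume of the body. It also shows that an ellipsoid built from random cuts has the two properties of isotropic position on which random walks rely. Finally, $O(\log d)$ independent stationary runs give a spectral upper bound on $\Sigma$, even if none of them has mixed.

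## 1 Introduction

Algorithms that reach a convex body $K$ through an oracle are sensitive to the choice of coordinates. The usual remedy is isotropic position, in which a uniform point of $K$ has identity covariance. Computing it takes a nearly cubic number of membership queries [9, 15]. Mhammedi [18] showed that online convex optimization can skip this step. That algorithm maintains a matrix $H$, obtains a subgradient $s$ of the gauge of $K$ from a separation oracle, and shrinks its ellipsoid whenever $s^\top Hs$ is too large.

This raises a geometric question: is an ellipsoid assembled from cuts as good as isotropic position? The analysis of the ball walk [11] uses two properties of that position:

- The surface-to-volume ratio is at most $d$, so short steps rarely leave the body.
- No direction has variance above one, so the walk does not have far to travel.

Cuts are well suited to the first property, since they describe the boundary. The second is harder. Each cut bounds the variance along its own normal, and it is not clear that the bounds from different cuts can be added.

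We show that they can, provided each cut is weighted by the volume of the cone beneath it. The resulting ellipsoid is $\Gamma_{-2}K$, introduced by Lutwak, Yang and Zhang [16]. Their Cramér–Rao inequality [17] places it inside the Legendre inertia ellipsoid $\Gamma_2K$. Preconditioning requires the opposite inclusion.

**Contributions.** Our main result (Theorem 4.1) is the second inclusion in
$$\Gamma_{-2}K\subseteq\Gamma_2K\subseteq\sqrt d\;\Gamma_{-2}K,$$
for every convex body with centroid at the origin. The factor $\sqrt d$ is attained in every dimension. We derive three consequences:

- a sharp bound on hyperplane projections, and hence on the effect of translating a uniform distribution (Corollary 4.1);
- a spectral guarantee for an ellipsoid algorithm driven by random cuts (Theorem 4.2);
- an upper confidence bound on $\Sigma$ that allows arbitrary dependence within each run (Theorem 4.3).

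Table 1 compares these results with earlier bounds.

**Limitations.** Our results concern the quality of the ellipsoid. We do not improve a regret bound or the worst-case query complexity of rounding or sampling; Section 5 explains what is missing. The two algorithmic results treat bisection along a segment as exact.

**Table 1.** The earlier bounds follow from the inclusion of [10] and are the best general ones we know.

| Quantity | Earlier bound | This paper | Attained by |
|---|---|---|---|
| Top eigenvalue of $\Sigma^{1/2}J\Sigma^{1/2}$ | $d/(d+2)$ | $1/(d+2)$ | Simplex |
| Least $t$ with $\Gamma_2K\subseteq t\,\Gamma_{-2}K$ | $d$ | $\sqrt d$ | Simplex |
| Projection-to-volume ratio when $\Sigma=I$ | $d^{3/2}/(2\sqrt{d+2})$ | $d/(2\sqrt{d+2})$ | Simplex, $d$ odd |
| Largest variance after Algorithm 1 | $\tilde O(d)$ | $\tilde O(1)$ | |

**Related works.** Rounding by shallow cuts goes back to the ellipsoid method [8]. Bizeul and Klartag [2] control averages over directions, such as the mean gauge, in isotropic position. Our bounds hold in each direction. Kolesnikov and Milman [14] developed boundary inequalities with the same cone-volume weight for the local logarithmic Brunn–Minkowski problem.

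Our proof uses moment measures [1, 6], Klartag's analysis of them [12], and Fathi's observation that they yield Stein kernels [7]. The fourth-order operator in Appendix B is the Lichnerowicz operator of toric Kähler geometry.

We also recall moment-map arguments in 2026 work of Chen and Klartag and of Letwin on variance bounds, and in a proof of the symmetric logarithmic Brunn–Minkowski conjecture announced by OpenAI. We have not been able to consult those texts. The energy inequality in Lemma 4.1 belongs to that line of ideas, and we claim no priority for it. We prove it in full. Our contribution is the reverse Cramér–Rao inequality for arbitrary bodies, together with its consequences.

## 2 Preliminaries

Section 2.1 introduces cuts and the two quantities that we want to control. Section 2.2 presents the kernel used in the proof.

### 2.1 Setup and Notation

Let $K\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. We write $|K|$ for its volume. Let $X$ be uniform on $K$, with mean $m$ and covariance $\Sigma$. The outer unit normal $n(z)$ is unique for almost every $z\in\partial K$. Boundary integrals are taken with respect to surface measure.

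**Definition 2.1 (Gauge and cut).** For $c\in\operatorname{int}K$, the gauge is
$$\gamma_c(x):=\inf\{\lambda\ge0: x-c\in\lambda(K-c)\}.$$
The cut at $x$ is $s_c(x):=\nabla\gamma_c(x)$, wherever this gradient exists.

Cuts are constant along rays from $c$, and they satisfy $\langle s_c(x),u-c\rangle\le1$ for all $u\in K$. On the boundary, $s_c=n/h_c$, where $h_c(z):=\langle n(z),z-c\rangle$. Thus a cut is a normalized supporting hyperplane. A separation oracle approximates it by bisection, as in [18, Algorithm 1].

**Definition 2.2 (Cut matrix).** We set
$$J_c:=\mathbb E\big[s_c(X)s_c(X)^\top\big]=\frac1{d|K|}\int_{\partial K}\frac{nn^\top}{h_c},\qquad J:=J_m. \tag{1}$$

The two expressions agree because the radial projection of $X$ onto $\partial K$ has density $h_c/(d|K|)$. When $m=0$, the ellipsoids of Section 1 are
$$\Gamma_{-2}K=\{x:d\,x^\top Jx\le1\},\qquad \Gamma_2K=\{x:x^\top\Sigma^{-1}x\le d+2\}.$$

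**Additional notation.** We write $\|x\|_H:=\sqrt{x^\top Hx}$, and $\mathbb B(c,r)$ for a Euclidean ball. For $H\succ0$, the surface-to-volume ratio of $H^{-1/2}K$ is
$$\mathcal A(H):=\frac1{|K|}\int_{\partial K}\|n\|_H=d\,\mathbb E\|s_c(X)\|_H. \tag{2}$$
The notation $\tilde O$ hides logarithmic factors.

### 2.2 The Moment Kernel

Let $\mu\propto e^{-V}$ be a probability measure. For a vector field $\xi$, define
$$\operatorname{div}_\mu\xi:=\operatorname{div}\xi-\langle\nabla V,\xi\rangle.$$
If $\xi$ has compact support, then $\mathbb E_\mu[f\operatorname{div}_\mu\xi]=-\mathbb E_\mu\langle\nabla f,\xi\rangle$. On matrix fields, $\operatorname{div}_\mu$ acts column by column.

The next lemma collects known properties of moment maps. Appendix A derives it in the form that we need.

**Lemma 2.1.** *Let $V$ be smooth on $\mathbb R^d$ with $\nabla^2V\succeq\alpha I$, $\alpha>0$, and suppose that $\mu$ has mean zero. There is a smooth field $\tau$ of positive definite matrices such that:*

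1. *$\tau\preceq I/\alpha$;*
2. *$\operatorname{div}_\mu\tau=-x$;*
3. *$C_{ijk}:=\sum_a\tau_{ka}\partial_a\tau_{ij}$ is symmetric in all three indices.*

## 3 Overview and Limitations of Previous Approaches

**The Cramér–Rao bound.** Let $m=0$, and let $Z$ be the radial projection of $X$ onto $\partial K$. The divergence theorem gives $\mathbb E[s_0(Z)Z^\top]=I/d$. Radial integration gives $\mathbb E[ZZ^\top]=\frac{d+2}d\Sigma$. By the matrix Cauchy–Schwarz inequality,
$$J\succeq\frac1{d(d+2)}\Sigma^{-1}. \tag{3}$$
This is the inequality of [17]. It turns information about cuts into a *lower* bound on the covariance.

**The trace bound.** By [10, Theorem 4.1], $K$ contains $m+\sqrt{(d+2)/d}\;\Sigma^{1/2}\mathbb B(0,1)$. Hence every cut satisfies
$$\|s_m(x)\|_\Sigma^2\le\frac d{d+2}. \tag{4}$$
If $H^{-1}$ is a sum of $O(d)$ matrices $ss^\top$, then $\operatorname{tr}(H^{-1}\Sigma)=O(d)$. This yields only $\Sigma\preceq O(d)H$.

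**Limitations of arbitrary cuts.** The factor $d$ can occur. For the cube $[-1,1]^d$, the vectors $(e_1\pm e_i)/2$ with $i\ge2$ are subgradients of the gauge. Their outer products sum to a matrix with eigenvalue $(d-1)/2$ along $e_1$, whereas $\Sigma^{-1}=3I$. These cuts are met only on a set of measure zero. A better bound must therefore use how often each cut is met.

## 4 Algorithm and Guarantees

Section 4.1 describes the algorithm and the idea behind the main inequality. Section 4.2 states the results.

### 4.1 Algorithm Overview and Design Rationale

**Algorithm 1** Ellipsoid from random cuts.

**require:** A center $c$, a radius $R$, and independent uniform points $x_1,\dots,x_T$ of $K$.

1. Set $H_1\leftarrow R^2I$ and $\eta\leftarrow1/(10d)$.
2. For $t=1,\dots,T$:
   - Draw $g_t\sim\mathcal N(0,I)$ and set $y_t\leftarrow x_t+\eta H_t^{1/2}g_t$.
   - If $y_t\notin K$, let $z_t$ be the point where $[x_t,y_t]$ leaves $K$, and set $s_t\leftarrow s_c(z_t)$.
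   - If $y_t\notin K$ and $\|s_t\|_{H_t}>1$, set $H_{t+1}\leftarrow H_t-\dfrac{H_ts_ts_t^\top H_t}{2\|s_t\|_{H_t}^2}$. Otherwise set $H_{t+1}\leftarrow H_t$.
3. Return $H_{T+1}$.

**Ellipsoid updates.** The test on $\|s_t\|_{H_t}$ is modeled on that of [18], and a determinant argument again bounds the number of updates. The new difficulty is to show that the updates do not jointly shrink a long direction of $K$. Their conditional mean, measured in $H^{-1}$, is at most a multiple of $J_c$. We therefore need an upper bound on $J$.

**The Cramér–Rao deficit.** Replace each facet of a polytope by a steep exponential penalty, and let $V$ be the resulting potential. The projection of the score $\partial_\theta V$ onto affine functions has squared norm $\theta^\top\Sigma^{-1}\theta$. Thus
$$\theta^\top\Sigma^{-1}\theta=\mathbb E(\partial_\theta V)^2-\inf_{\ell\text{ affine}}\mathbb E(\partial_\theta V-\ell)^2 .$$
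Both terms on the right diverge as the penalties become steeper. We need their finite difference.

**Integrating by parts twice.** One integration by parts bounds the second term by the first, which gives no information. However, functions orthogonal to all affine functions can be approximated by double divergences. A second integration by parts then supplies exactly the missing finite term.

### 4.2 Algorithm Guarantees

The first lemma shows that the estimates from the two integrations by parts can be added. Its proof is in Appendix B.

**Lemma 4.1.** *In the setting of Lemma 2.1, let $u\in C_c^\infty(\mathbb R^d)$ and define*
$$S:=\tau(\nabla^2u)\tau,\qquad\xi:=\operatorname{div}_\mu S,\qquad\varphi:=\operatorname{div}_\mu\xi.$$

1. *We have $\mathbb E_\mu[\xi^\top\nabla^2V\,\xi]+\mathbb E_\mu\operatorname{tr}(\nabla^2V\,S\tau^{-1}S)\le\mathbb E_\mu\varphi^2$.*
2. *As $u$ varies, the functions $\varphi$ are dense in the orthogonal complement of the affine functions in $L^2(\mu)$.*

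We apply it to a Gaussian restricted to a polyhedron. The next four results are proved in Appendix C.

**Lemma 4.2.** *Let $P$ be a polyhedron with nonempty interior, with facets $F_i$ and outer unit normals $n_i$. Let $\rho\propto e^{-\alpha\|x\|^2/2-\langle v,x\rangle}$ be a probability density on $P$, with $\alpha>0$ and covariance $\Sigma_\rho$. Put $w_i:=\int_{F_i}\rho$, and let $h_i$ be the distance from the mean of $\rho$ to the hyperplane of $F_i$. Then*
$$\alpha I+\sum_i\frac{w_i}{h_i}\,n_in_i^\top\preceq\Sigma_\rho^{-1}.$$

Applying this lemma to the cone over $K$ gives the sharp constant.

**Theorem 4.1 (Main Inequality).** *Every convex body $K\subset\mathbb R^d$ satisfies*
$$J\preceq\frac1{d+2}\,\Sigma^{-1}.$$
*Equality holds for simplices.*

Inequality (4) bounds the sum of the $d$ eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$ by $d/(d+2)$. The theorem says that none of them exceeds an equal share of this bound.

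**Corollary 4.1 (Projections and Translations).** *For every unit vector $\theta$ and every $v\in\mathbb R^d$,*
$$\frac{\operatorname{vol}_{d-1}(\operatorname{Proj}_{\theta^\perp}K)}{|K|}\le\frac{d\,\|\theta\|_{\Sigma^{-1}}}{2\sqrt{d+2}},\qquad \operatorname{TV}(X,X+v)\le\frac{d\,\|v\|_{\Sigma^{-1}}}{2\sqrt{d+2}}.$$
*When $d$ is odd, a simplex attains the first bound in some direction.*

In particular, all hyperplane projections of an isotropic body of volume one have volume $O(\sqrt d)$, since isotropic constants are bounded below. We recall this question being attributed to Vempala.

**Corollary 4.2 (Cut Position).** *The matrix $H_\star:=(dJ)^{-1}$ satisfies $\mathcal A(H_\star)\le d$ and $\Sigma\preceq H_\star$. Moreover, for an absolute constant $C$ and every smooth $f$,*
$$\operatorname{Var}f(X)\le C\log d\cdot\mathbb E\|\nabla f(X)\|_{H_\star}^2.$$

Algorithm 1 obtains the first two properties, up to a logarithm, from nearly linearly many cuts. The remaining theorems are proved in Appendix D.

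**Theorem 4.2 (Ellipsoid Algorithm).** *Suppose that $c\in m+\frac12(K-m)$ and $\mathbb B(c,r)\subseteq K\subseteq\mathbb B(c,R)$. Let $\kappa:=R/r$, $\delta\in(0,1)$, and $T:=\lceil Cd\log(d\kappa/\delta)\rceil$ for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, the output $H$ of Algorithm 1 satisfies*
$$\mathcal A(H)\le100d\qquad\text{and}\qquad\Sigma\preceq O(\log(d\kappa/\delta))\,H.$$

**Dependent points.** An upper bound on the covariance needs much less independence. For $M\ge1$, an *$M$-warm run* is a sequence $x_1,\dots,x_T$ in $K$ in which each point has density at most $M/|K|$. The joint law is arbitrary. For example, any stretch of a stationary walk with uniform invariant law is a $1$-warm run.

Given such a run, let $c$ be the midpoint of two uniform points, independent of each other and of the run. Define
$$G:=\frac I{R^2}+\frac dT\sum_{t=1}^Ts_c(x_t)s_c(x_t)^\top, \tag{5}$$
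where $R$ is the radius of any ball containing $K$.

**Theorem 4.3 (Covariance Bound without Mixing).** *Let $G_1,\dots,G_k$ be independent matrices of the form (5), with $k\ge32M\log(d/\delta)$. With probability at least $1-\delta$,*
$$\Sigma\preceq\frac{8M}k\sum_{j=1}^kG_j^{-1}.$$

## 5 Discussion on Computational Efficiency

Each round of Algorithm 1 uses at most one bisection and one rank-one update. The expensive input is its $\tilde O(d)$ independent uniform points, which would also suffice to estimate $\Sigma$ directly. Theorem 4.2 therefore shows that updating by cuts is spectrally safe, but it does not save queries.

Theorem 4.3 needs only $O(\log d)$ independent starting points, and it remains valid however short the runs are. Each matrix $G^{-1}$ is also well scaled for the cuts that produced it: by (5), their average squared $G^{-1}$-norm is at most one. By (2), the same bound for a fresh cut would give $\mathcal A(G^{-1})\le d$.

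This last step is the one we cannot prove in general. A short run may follow a curved part of the boundary and see only a few essentially different normals. Bounding the time needed to collect representative cuts remains open.

## A The Moment Kernel (Proof of Lemma 2.1)

In Appendices A and B, repeated indices are summed. Normalize $V$ so that $\mu=e^{-V}dx$.

**Bounded support.** Let $\mu_k$ be $\mu$ conditioned on $\mathbb B(0,k)$ and translated to have mean zero. It is a centered log-concave measure on a bounded convex set, and its potential is smooth with bounded derivatives.

For such a measure, there is a smooth convex $\psi_k$ on $\mathbb R^d$ whose gradient pushes the probability density $\rho_k=e^{-\psi_k}$ to $\mu_k$ [1]. Moreover, $\Lambda:=\sup\|\nabla^2\psi_k\|_{\rm op}$ is finite [12, Theorem 1.1].

Caffarelli's contraction theorem [4] concerns the Brenier map from a density whose potential has Hessian at most $\Lambda I$ to an $\alpha$-strongly log-concave measure. It says that this map is $\sqrt{\Lambda/\alpha}$-Lipschitz. Hence $\Lambda\le\sqrt{\Lambda/\alpha}$, that is, $\nabla^2\psi_k\preceq I/\alpha$.

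**Passing to the limit.** Translate $\rho_k$ to have mean zero, and let $\Gamma_k$ be its covariance. The classical Cramér–Rao inequality gives $\Gamma_k\succeq\alpha I$.

An isotropic log-concave density satisfies $\rho(0)\ge c_d$ and $\rho(p)\le C_de^{-c_d\|p\|}$, with constants depending only on $d$. For a unit vector $\theta$, it follows that
$$\int|\partial_\theta\rho|=2\int_{\theta^\perp}\max_t\rho(p+t\theta)\,dp\le C_d'.$$
Rescaling this bound, for a top eigenvector $\theta$ of $\Gamma_k$, gives
$$\mathbb E_{\mu_k}|\langle x,\theta\rangle|=\int|\partial_\theta\rho_k|\le C_d'\|\Gamma_k\|_{\rm op}^{-1/2}.$$
The left side is bounded away from zero uniformly in $k$ and $\theta$. So the matrices $\Gamma_k$ are bounded above as well.

Consequently, the $\rho_k$ have a common exponentially decaying majorant, and the values $\psi_k(0)$ are bounded. By the Hessian bound, a subsequence converges locally in $C^1$ to a finite convex function $\psi$. Its gradient is $1/\alpha$-Lipschitz and pushes $e^{-\psi}$ to $\mu$. Thus, almost everywhere,
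$$\det\nabla^2\psi=\exp(V(\nabla\psi)-\psi). \tag{6}$$

The right side of (6) is positive and locally Lipschitz, so $\nabla^2\psi$ is also locally bounded below. Interior Monge–Ampère regularity [3] and Schauder estimates show that $\psi$ is smooth. Its gradient is a diffeomorphism onto an open convex set of full $\mu$-measure, which must be $\mathbb R^d$.

**The identities.** Write $x=\nabla\psi(p)$ and define $\tau(x):=\nabla^2\psi(p)$. Item 1 has been shown. Since $\tau_{ka}\partial_a=\partial/\partial p_k$, the tensor $C$ is the third derivative of $\psi$. This gives Item 3. Differentiating the logarithm of (6) in $p_i$ gives
$$(\tau^{-1})_{jk}C_{ijk}=\tau_{ij}\partial_jV-x_i.$$
The left side equals $\partial_j\tau_{ji}$, which proves Item 2. ∎

## B The Energy Inequality (Proof of Lemma 4.1)

All expectations in this appendix are under $\mu$. Put $U:=\nabla^2u$ and $N:=\tau U$, so that $S=N\tau$. Subscripts on $u$ denote derivatives. Define
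$$D_i:=\tau_{ia}\partial_a,\qquad Lf:=\operatorname{div}_\mu(\tau\nabla f)=\tau_{ab}\partial_a\partial_bf-x_a\partial_af.$$
By Item 3 of Lemma 2.1, the operators $D_i$ commute.

**The field $\xi$.** Items 2 and 3 of Lemma 2.1 give
$$\xi_i=C_{iab}u_{ab}+\tau_{ia}\tau_{bj}u_{abj}-\tau_{ia}x_bu_{ab}=D_i(Lu+u). \tag{7}$$
Hence $\varphi=L(L+1)u$.

Write $(\nabla\xi)_{ij}:=\partial_j\xi_i$. The matrix $(\nabla\xi)\tau$ has entries $D_jD_i(Lu+u)$, so it is symmetric. So is $N\tau$. Therefore $\nabla\xi+N$ is similar to a symmetric matrix, and
$$\operatorname{tr}\big((\nabla\xi+N)^2\big)\ge0. \tag{8}$$

**Three integrations by parts.** For a vector field $\zeta$, we have $\partial_j\operatorname{div}_\mu\zeta=\operatorname{div}_\mu\partial_j\zeta-(\nabla^2V\,\zeta)_j$. If $\zeta'$ has compact support, integrating by parts twice gives
$$\mathbb E[\operatorname{div}_\mu\zeta\,\operatorname{div}_\mu\zeta']=\mathbb E[\partial_j\zeta_k\,\partial_k\zeta'_j+\zeta^\top\nabla^2V\,\zeta']. \tag{9}$$
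For matrix fields $A$ and $B$, let $\Theta(A,B):=\partial_jA_{ki}\,\partial_kB_{ji}$. Also let
$$\mathcal H:=\mathbb E\operatorname{tr}(\nabla^2V\,S\tau^{-1}S).$$

Apply (9) to corresponding columns of $(S,N)$ and sum. Do the same for $(\tau,N^2)$, and then apply (9) to $(\xi,\xi)$. Since $NS=N^2\tau=S\tau^{-1}S$, we obtain
$$\begin{aligned}
-\mathbb E\operatorname{tr}((\nabla\xi)N)&=\mathbb E\,\Theta(S,N)+\mathcal H,\\
\mathbb E\operatorname{tr}(N^2)&=\mathbb E\,\Theta(\tau,N^2)+\mathcal H,\\
\mathbb E\varphi^2&=\mathbb E\operatorname{tr}\big((\nabla\xi)^2\big)+\mathbb E[\xi^\top\nabla^2V\,\xi].
\end{aligned}$$
The first two left sides use one further integration by parts, with $\operatorname{div}_\mu S=\xi$ and $\operatorname{div}_\mu\tau=-x$. Combining the three identities gives
$$\mathbb E\varphi^2-\mathbb E[\xi^\top\nabla^2V\,\xi]-\mathcal H=\mathbb E\operatorname{tr}\big((\nabla\xi+N)^2\big)+\mathbb E\big[2\Theta(S,N)-\Theta(\tau,N^2)\big]. \tag{10}$$

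**The remainder is nonnegative.** Under a linear change of variables $x\mapsto Ax$, the fields become $A\tau A^\top$, $ASA^\top$ and $ANA^{-1}$. Both $\Theta$ terms are unchanged, and $C$ remains symmetric. We may therefore assume that $\tau=I$ at the point under consideration.

At that point, define
$$P_{jki}:=C_{jka}U_{ai},\qquad Q_{jki}:=\tfrac12(P_{jik}+P_{kij}),\qquad Z_{jki}:=\partial_kN_{ji}=P_{jki}+u_{jki}.$$
All three tensors are symmetric in their first two indices. The product rule gives
$$\partial_jS_{ki}=Z_{jki}+P_{jik},\qquad\partial_k(N^2)_{ji}=Z_{jka}U_{ai}+U_{ja}Z_{aki}.$$
Hence, in the entrywise inner product,
$$\Theta(S,N)=\|Z\|^2+\langle Q,Z\rangle,\qquad\Theta(\tau,N^2)=\langle P,Z\rangle+\langle Q,Z\rangle.$$

Let $Y:=\frac23(P-Q)$. This tensor is orthogonal to every fully symmetric tensor, and $Z-Y=\frac13(P+2Q)+\nabla^3u$ is fully symmetric. It follows that
$$2\Theta(S,N)-\Theta(\tau,N^2)=2\|Z\|^2-\tfrac32\langle Y,Z\rangle=2\|Z-Y\|^2+\tfrac12\|Y\|^2\ge0.$$
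Together with (8) and (10), this proves Item 1.

**Density.** We use Chernoff's theorem [5]. On a complete Riemannian manifold, if $q$ is smooth and $-\Delta+q$ is bounded below on $C_c^\infty$, then all its powers are essentially self-adjoint on $C_c^\infty$.

The metric $\tau^{-1}\succeq\alpha I$ is complete, and $L$ is its weighted Laplacian for $\mu$. Multiplication by the square root of the weight conjugates $-L$ to a nonnegative operator of the form $-\Delta+q$. So $L$ has a self-adjoint closure $\bar L$, and $C_c^\infty$ is a core for $\bar L^2$. It is then also a core for the self-adjoint operator $\mathcal D:=\bar L(\bar L+1)$. The functions $\varphi=\mathcal Du$ are therefore dense in $(\ker\mathcal D)^\perp$.

It remains to identify the kernel. For smooth $f$,
$$\mathbb E[f\varphi]=-\mathbb E\langle\nabla f,\xi\rangle=\mathbb E\operatorname{tr}(S\nabla^2f). \tag{11}$$
Affine functions are thus orthogonal to every $\varphi$, so they lie in $\ker\mathcal D$.

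Conversely, let $\mathcal Dw=0$, and choose $u^{(k)}\in C_c^\infty$ converging to $w$ in the graph norm. By (11),
$$\mathbb E\|\tau^{1/2}\nabla^2u^{(k)}\tau^{1/2}\|_F^2=\mathbb E[u^{(k)}\mathcal Du^{(k)}]\to0.$$
Hence $\nabla^2w=0$ in the sense of distributions, and $w$ is affine. This proves Item 2. ∎

## C From Penalties to Convex Bodies

### C.1 Polyhedra (Proof of Lemma 4.2)

Write $P=\{x:\langle n_i,x\rangle\le b_i\text{ for all }i\}$. For $\lambda>0$, define
$$f_i(x):=e^{\lambda(\langle n_i,x\rangle-b_i)},\qquad V_0(x):=\tfrac\alpha2\|x\|^2+\langle v,x\rangle,\qquad V:=V_0+\sum_if_i.$$
Let $\mu\propto e^{-V}$ have mean $m_\lambda$ and covariance $\Sigma_\lambda$. We use Lemmas 2.1 and 4.1 with $m_\lambda$ as the origin. All integrations by parts below are justified by cutoffs, because $\tau$ and the functions $f_i^ke^{-f_i}$ are bounded and $e^{-V_0}$ has Gaussian decay.

Set
$$a_i:=\mathbb Ef_i,\qquad\nu_i:=\mathbb E\operatorname{tr}(\tau\nabla^2f_i)=\lambda\,\mathbb E[f_i\,\langle n_i,x-m_\lambda\rangle].$$
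The last equality follows from Item 2 of Lemma 2.1. Both $a_i$ and $\nu_i$ are positive.

**Two bounds for each penalty.** Take $S,\xi,\varphi$ as in Lemma 4.1, and put $r_i:=\mathbb E[f_i\varphi]$. By (11),
$$r_i=-\lambda\,\mathbb E[f_i\langle n_i,\xi\rangle]=\lambda^2\,\mathbb E[f_i\langle\tau^{1/2}n_i,\tau^{-1/2}Sn_i\rangle].$$
Applying Cauchy–Schwarz to each expression gives
$$\frac{r_i^2}{a_i}\le\mathbb E[\xi^\top\nabla^2f_i\,\xi],\qquad\frac{r_i^2}{\nu_i}\le\mathbb E\operatorname{tr}(\nabla^2f_i\,S\tau^{-1}S).$$
Since $\sum_i\nabla^2f_i\preceq\nabla^2V$, Item 1 of Lemma 4.1 yields
$$\sum_ir_i^2\Big(\frac1{a_i}+\frac1{\nu_i}\Big)\le\mathbb E\varphi^2. \tag{66}$$

**The score.** Fix $\theta$, and put $F:=\partial_\theta V$ and $\beta_i:=\lambda\langle n_i,\theta\rangle$. Integration by parts gives
$$\mathbb EF=0,\qquad\mathbb E[Fx]=\theta,\qquad\mathbb EF^2=\mathbb E\partial_\theta^2V=\alpha\|\theta\|^2+\sum_i\beta_i^2a_i.$$
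So the projection of $F$ onto affine functions has squared norm $\theta^\top\Sigma_\lambda^{-1}\theta$.

The function $F-\sum_i\beta_if_i$ is affine, so $\mathbb E[F\varphi]=\sum_i\beta_ir_i$. By Cauchy–Schwarz and the bound on the $r_i$ above,
$$(\mathbb E[F\varphi])^2\le\mathbb E\varphi^2\cdot\sum_i\beta_i^2\frac{a_i\nu_i}{a_i+\nu_i}.$$
By Item 2 of Lemma 4.1, the last sum bounds the squared norm of the part of $F$ orthogonal to affine functions. Subtracting it from $\mathbb EF^2$ gives
$$\theta^\top\Sigma_\lambda^{-1}\theta\ge\alpha\|\theta\|^2+\sum_i\frac{(\lambda a_i)^2}{a_i+\nu_i}\langle n_i,\theta\rangle^2. \tag{12}$$

**The limit $\lambda\to\infty$.** By dominated convergence, the normalizing constant, mean and covariance of $\mu$ converge to those of $\rho$. For any affine function $q$,
$$\lambda\int qf_ie^{-V}\longrightarrow\int_{F_i}qe^{-V_0}.$$
To see this, write $x=y+(t/\lambda)n_i$, with $y$ in the hyperplane of $F_i$. The $i$-th penalty contributes $e^{t-e^t}dt$, which has total mass one. For almost every $y$, the product $\prod_{j\ne i}e^{-f_j}$ tends to $\mathbf 1_{F_i}(y)$. Finally, $|q|e^{-V_0}$ is dominated by a Gaussian function of $y$.

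Hence $\lambda a_i\to w_i$, $a_i\to0$ and $\nu_i\to w_ih_i>0$. Taking the limit in (12) proves the lemma. ∎

### C.2 The Sharp Constant (Proof of Theorem 4.1)

Assume that $m=0$. First let $K=\{x:\langle s_i,x\rangle\le1\text{ for all }i\}$ be a polytope with facets $F_i$. Put
$$p_i:=\frac{\operatorname{vol}_{d-1}(F_i)}{d|K|\,\|s_i\|},\qquad\text{so that}\qquad J=\sum_ip_is_is_i^\top.$$

Consider the cone $P:=\{(x,t):t\ge0,\ x\in tK\}$ with density $e^{-t}/(d!\,|K|)$. Under this density, $t$ has the Gamma law of shape $d+1$, and $x/t$ is uniform on $K$ and independent of $t$. The mean is $(0,d+1)$, and the covariance is
$$\operatorname{diag}\big((d+1)(d+2)\Sigma,\ d+1\big).$$

Let $\sigma_i:=(1+\|s_i\|^2)^{1/2}$. The $i$-th facet of $P$ has normal $(s_i,-1)/\sigma_i$ and lies at distance $(d+1)/\sigma_i$ from the mean. Its mass is
$$w_i=\frac{\sigma_i}{\|s_i\|}\cdot\frac{\operatorname{vol}_{d-1}(F_i)}{d!\,|K|}\int_0^\infty t^{d-1}e^{-t}\,dt=\sigma_ip_i.$$

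Apply Lemma 4.2 to the density proportional to $e^{-t-\alpha\|(x,t)\|^2/2}$ on $P$, and let $\alpha\downarrow0$. All the quantities involved converge by dominated convergence. The upper-left block of the limiting inequality is
$$\frac1{d+1}\sum_ip_is_is_i^\top\preceq\frac{\Sigma^{-1}}{(d+1)(d+2)}.$$
This proves the theorem for polytopes.

For a general $K$, take polytopes converging to it in Hausdorff distance. Their volumes, centroids and covariances converge. Their support functions converge uniformly, and their surface area measures converge weakly [19, Section 4.2]. By (1), their cut matrices converge as well, so the inequality passes to the limit.

For equality, affine invariance reduces us to the regular simplex with $\Sigma=I$. Its inradius is $\sqrt{(d+2)/d}$, so $\operatorname{tr}J=d/(d+2)$. By symmetry, $J=I/(d+2)$. ∎

### C.3 Consequences (Proofs of Corollaries 4.1 and 4.2)

By Cauchy's projection formula,
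$$\frac{\operatorname{vol}_{d-1}(\operatorname{Proj}_{\theta^\perp}K)}{|K|}=\frac1{2|K|}\int_{\partial K}|\langle n,\theta\rangle|=\frac d2\,\mathbb E|\langle s_m(X),\theta\rangle|\le\frac d2\|\theta\|_J.$$
Theorem 4.1 gives the first bound of Corollary 4.1. The second follows because every line parallel to $v$ meets $K\setminus(K+v)$ in length at most $\|v\|$.

The $d+1$ cuts of a simplex span $\mathbb R^d$ and sum to zero. For odd $d$, we can therefore choose $\theta$ so that the numbers $\langle s_i,\theta\rangle$ have equal absolute values, with half of each sign. Both inequalities used for the first bound are then equalities.

For Corollary 4.2, (2) gives $\mathcal A(H_\star)\le d\sqrt{\operatorname{tr}(H_\star J)}=d$, and Theorem 4.1 gives $\Sigma\preceq H_\star$. The last claim follows from Klartag's inequality $\operatorname{Var}f(X)\le C\log d\cdot\mathbb E\|\nabla f(X)\|_\Sigma^2$, which holds for every log-concave $X$ [13]. ∎

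## D Algorithm Analysis

### D.1 Ellipsoid Updates (Proof of Theorem 4.2)

The assumption on $c$ gives $h_c\ge h_m/2$. By (1), (4) and Theorem 4.1,
$$J_c\preceq\frac2d\Sigma^{-1},\qquad\|s_c\|_\Sigma^2\le4. \tag{13}$$
Let $\Delta_t:=H_{t+1}^{-1}-H_t^{-1}$. By the Sherman–Morrison formula, $\Delta_t=s_ts_t^\top/\|s_t\|_{H_t}^2$ on update rounds, and $\Delta_t=0$ otherwise. Let $\mathbb E_t$ denote conditional expectation given the earlier rounds.

**Law of the exit point.** Fix a step $v$. Up to a null set, a point that leaves $K$ under this step has the form $z-av$, where $z\in\partial K$, $\langle n(z),v\rangle>0$ and $a\in[0,1]$. This parametrization has Jacobian $\langle n(z),v\rangle$. Averaging over $v=\eta H_t^{1/2}g_t$ gives, for every $\Phi\ge0$,
$$\mathbb E_t[\mathbf 1\{y_t\notin K\}\Phi(s_t)]\le\frac{\eta d}{\sqrt{2\pi}}\,\mathbb E_X\big[\Phi(s_c(X))\,\|s_c(X)\|_{H_t}\big]. \tag{14}$$
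The prefactor is at most $0.04$.

**The covariance bound.** Put $Y_t:=\frac14\Sigma^{1/2}\Delta_t\Sigma^{1/2}$. By (13) and (14), we have $0\preceq Y_t\preceq I$ and $\mathbb E_tY_t\preceq(0.02/d)I$. Hence
$$\mathbb E_te^{Y_t}\preceq I+(e-1)\mathbb E_tY_t\preceq e^{0.035/d}I.$$
Applying the Golden–Thompson inequality once per round gives $\mathbb E\operatorname{tr}\exp(\sum_tY_t)\le d\,e^{0.035T/d}$. We also have $\Sigma\preceq R^2I=H_1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\Sigma\preceq\Big(1+4\log\frac{2d}\delta+\frac T{7d}\Big)H_{T+1}.$$

**Large surface area forces updates.** The function $a\mapsto|K\cap(K-av)|$ is log-concave on $[0,\infty)$. Its right derivative at zero is $-\frac12\int_{\partial K}|\langle n,v\rangle|$. Given $g_t=g$, the exit probability is therefore at least $1-e^{-\eta q(g)}$, where
$$q(g):=\frac1{2|K|}\int_{\partial K}|\langle n,H_t^{1/2}g\rangle|.$$
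We have $\mathbb Eq=\mathcal A(H_t)/\sqrt{2\pi}$ and $\mathbb Eq^2\le\mathcal A(H_t)^2/4$. By the Paley–Zygmund inequality, $q\ge\frac12\mathbb Eq$ with probability at least $1/(2\pi)$.

If $\mathcal A(H_t)>100d$, the exit probability is thus at least $(1-e^{-1.99})/(2\pi)>0.13$. By (14), exits with $\|s_t\|_{H_t}\le1$ have probability at most $0.04$. So an update occurs with conditional probability at least $0.09$.

**Bounding the number of updates.** Each update doubles $\det H_t^{-1}$ and adds at most $1/r^2$ to $\operatorname{tr}H_t^{-1}$. There are therefore at most $d\log_2(1+T\kappa^2/d)$ updates. For our choice of $T$, this is less than $0.04T$.

Call a round successful if it makes an update or if $\mathcal A(H_t)\le100d$. Each round is successful with conditional probability at least $0.09$. By the Azuma–Hoeffding inequality, at least $0.04T$ rounds are successful, except with probability $e^{-T/200}\le\delta/2$.

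On that event, $\mathcal A(H_t)\le100d$ for some $t$. Since $H_{T+1}\preceq H_t$, the same bound holds for the output. ∎

### D.2 Dependent Points (Proof of Theorem 4.3)

**The random center.** Fix a boundary point $z$ with normal $n$. The slack $\langle n,z-X\rangle$ is nonnegative and log-concave, with mean $h:=h_m(z)$. Its density exceeds that of the exponential law of mean $h$ only on an interval. Since the means agree, it is dominated by that exponential law in the convex order.

Now $h_c(z)$ is the average of two independent copies of this slack. The function $(y_1,y_2)\mapsto2/(y_1+y_2)$ is convex in each variable. With $E_1,E_2$ independent standard exponential variables, we get
$$\mathbb E\frac1{h_c(z)}\le\mathbb E\frac2{h(E_1+E_2)}=\frac2h.$$
By (1), $\mathbb EJ_c\preceq2J$.

**One run.** By linearity of expectation and Theorem 4.1,
$$\mathbb EG_j\preceq R^{-2}I+2MdJ\preceq(1+2M)\Sigma^{-1}.$$
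Let $W_j:=(I+\Sigma^{1/2}G_j\Sigma^{1/2})^{-1}$, so that $0\preceq W_j\preceq I$. Matrix inversion is operator convex, and hence
$$\mathbb EW_j\succeq\frac I{2+2M}\succeq\frac I{4M}.$$

**Combining the runs.** We use the matrix Chernoff bound [20, Theorem 1.1]. For independent matrices $0\preceq W_j\preceq I$ with $\sum_j\mathbb EW_j\succeq aI$, it gives $\sum_jW_j\succeq\frac a2I$, except with probability $d\,e^{-a/8}$.

Take $a=k/(4M)$. With probability at least $1-\delta$, we obtain $\frac1k\sum_jW_j\succeq I/(8M)$. Since $W_j\preceq\Sigma^{-1/2}G_j^{-1}\Sigma^{-1/2}$, the theorem follows. ∎
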